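# Performance Limits of Measure Transformed Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Measure-transformed ICA (MTICA) separates $p$ sources by jointly diagonalizing the covariance matrix and $M$ weighted covariance matrices. We determine how accurate it can be when the real weight functions are chosen freely. The error $R$ is the total asymptotic variance of the off-diagonal entries of the gain matrix, with the sample size tending to infinity before $p$ does. For identically distributed standardized sources with a bounded density and a finite eighth moment, the least possible $R$ is asymptotic to $c_Mp^3/\mathrm{Var}(S^2)$ when $M\ge3$, with an explicit $c_M\sim1/(2M)$. For $M=2$ and $M=1$ the numerator becomes $\frac29p^3\log p$ and $\frac14p^4$. This holds over all differentiable joint diagonalizers when $M$ is fixed, and over pairwise ones, which include the standard algorithms, when $M=o(p/\log^2p)$. Thus no weights avoid a loss of order $p/M$ relative to the usual error $O(p^2)$. For skewed sources, Gaussian-MTICA with wide windows and $M\ge3$ random test-points comes within an explicit constant factor of the limit. For smooth, light-tailed, symmetric sources, exponential weights and Gaussian weights of a common width $\tau\ge1$ lose a factor of order at least $(p/M)^2$ under pairwise diagonalization.

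## 1. Introduction

Independent component analysis (ICA) recovers independent sources from samples of an unknown invertible mixture (Comon, 1994). One family of algorithms reduces the samples to a few weighted covariance matrices and diagonalizes them jointly. Examples are FOBI (Cardoso, 1989), the generating-function method of Yeredor (2000), and Fourier PCA (Goyal et al., 2014).

Todros and Hero (2013) developed this idea into a framework, measure-transformed ICA (MTICA), in which the weights are called MT-functions. They showed that one generic Gaussian MT-function identifies the mixture after whitening. They recommended using several for accuracy, and suggested that other classes of MT-functions might yield further algorithms. This leaves open how many matrices are needed, and how much better MT-functions could gain.

Earlier accuracy results concern given weights. Slapak and Yeredor (2011) optimized the combination of generating-function Hessians at given test-points. The asymptotic variances of FOBI are inversely proportional to squared eigenvalue gaps, and each contains a contribution from every source (Ilmonen et al., 2010; Miettinen et al., 2015). That formula is the closest precursor of our bound. The geometry of variance profiles also matters in multi-environment ICA, where Bi et al. (2026) obtain a transition from quadratic to linear sample complexity. There the profiles belong to the model, whereas here they are created by the weights. Sheehan and Davies (2021) study the efficiency of random sketches of the fourth cumulant tensor.

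In this paper we optimize over the MT-functions and the diagonalizer together. For sources with bounded densities and eighth moments, the results are as follows.

1. We prove a lower bound, with an explicit constant, for arbitrary real MT-functions. They may be signed or discontinuous, and may depend on the true mixing matrix. The bound covers every differentiable joint diagonalizer for a fixed number $M$ of MT-functions, and every pairwise diagonalizer for $M=o(p/\log^2p)$.
2. For identically distributed sources the bound is asymptotically attained, by MT-functions that use the mixing matrix.
3. If these sources are skewed, Gaussian-MTICA with wide windows and $M\ge3$ random test-points attains the bound up to an explicit factor, without knowing the mixing matrix.
4. For smooth, light-tailed, identically distributed sources, the two algorithms of Todros and Hero, with width at least one, need order $p$ test-points to reach error $O(p^2)$. For symmetric sources their loss is at least quadratic in $p/M$.

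The main step shows that the noise in almost every off-diagonal entry is at least the total signal on the diagonal. This is delicate because arbitrary weights can concentrate where cross-products vanish, and several weights can nearly cancel. Once it is proved, the design problem becomes one of minimizing an inverse-square energy.

Section 2 reviews MTICA and defines its error. Section 3 gives the performance limit, and Section 4 treats the Gaussian and exponential families. Section 5 compares the bounds and Section 6 concludes. Proofs are in the Appendices.

## 2. Measure transformed ICA: Review

### 2.1 Preliminaries

We observe $N$ independent copies of $X=AS\in\mathbb R^p$, where $A$ is invertible and $B=A^{-1}$. The sources $S_1,\dots,S_p$ are independent, with mean zero and variance one. Throughout, for fixed constants $K$ and $v$, we assume that

$$S_l\text{ has a density bounded by }K,\qquad \mathrm ES_l^8\le K,\qquad \mathrm{Var}(S_l^2)\le v. \tag{1}$$

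Constants $c,C>0$ do not depend on $p$, $M$, $A$ or the MT-functions. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\cdot\|_r$ for the $L^r$ norm.

An *MT-function* is a non-random real function $u$ with $\mathrm Eu(X)\ne0$ and $\mathrm E[u(X)^2(1+|X|^4)]<\infty$. Given $u_1,\dots,u_M$, put $u_0\equiv1$, $d=M+1$ and $\varphi_m=u_m(X)/\mathrm Eu_m(X)$. The MT-covariances are

$$\Sigma_m=\mathrm E[\varphi_mXX^T]-\mathrm E[\varphi_mX]\,\mathrm E[\varphi_mX]^T,\qquad m=0,\dots,M.$$

Replacing expectations by sample averages gives $\hat\Sigma_m$. As in the MTICA procedure, we require the MT-functions to be *admissible*: every $B\Sigma_mB^T$ is diagonal. This holds whenever each $u_m(X)$ is a product of functions of the individual sources.

Let $\varphi=(\varphi_0,\dots,\varphi_M)$, and define $\mu_j,\lambda_j,\xi_{jk}\in\mathbb R^d$ by

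$$\mu_{j,m}=\mathrm E[\varphi_mS_j],\qquad \lambda_{j,m}=[B\Sigma_mB^T]_{jj},\qquad \xi_{jk,m}=\varphi_m(S_j-\mu_{j,m})(S_k-\mu_{k,m}).$$

Exponential-MTICA uses $u_m(X)=\exp(t_m^TX)$. Gaussian-MTICA uses $\exp(-|Z-t_m|^2/2\tau^2)$, where $Z=\Sigma_0^{-1/2}X=US$ with $U$ orthogonal. In the latter case the empirical matrices are computed with $\hat\Sigma_0^{-1/2}$. The $t_m$ are the *test-points* and $\tau$ is the *width*.

### 2.2 Joint diagonalization and its asymptotic error

**Definition 1.** A *joint diagonalizer* is a map $H$ from $d$-tuples of symmetric matrices to matrices that is differentiable at $(\Sigma_m)$, equals $B$ there, and is exact. Exactness means that $H\big((A'\Lambda'_mA'^T)_m\big)A'$ is diagonal whenever $A'$ is near $A$ and the $\Lambda_m'$ are diagonal and near $B\Sigma_mB^T$.

The estimate is $\hat B=H((\hat\Sigma_m)_m)$, and $\hat BA$ is the gain matrix.

**Proposition 1.** For $j\neq k$,

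$$[\hat BA]_{jk}=-\frac1N\sum_{n=1}^Nf_{jk}(S^{(n)})+o_P(N^{-1/2}),\qquad f_{jk}=\sum_{l<l'}\alpha^{jk}_{ll'}\cdot\xi_{ll'},$$

where the vectors $\alpha^{jk}_{ll'}=\alpha^{jk}_{l'l}\in\mathbb R^d$ satisfy

$$\alpha^{jk}_{jk}\cdot(\lambda_k-\lambda_j)=1,\qquad \alpha^{jk}_{ll'}\cdot(\lambda_{l'}-\lambda_l)=0\quad\text{if }\{l,l'\}\ne\{j,k\}. \tag{2}$$

If $M=1$, or if $H$ is equivariant under sign changes of the sources, then $\alpha^{jk}_{ll'}=0$ for $\{l,l'\}\ne\{j,k\}$. [A proof is given in Appendix A]

We call $H$ *pairwise* if the last conclusion holds. This covers whitening followed by an orthogonally invariant criterion (Flury and Gautschi, 1986; Cardoso and Souloumiac, 1996). It also covers schemes that weight the entries of each pair separately (Tichavský and Yeredor, 2009).

The error is the total asymptotic interference-to-signal ratio

$$R=\sum_{j\ne k}\mathrm Ef_{jk}^2 .$$

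## 3. The performance limit of MTICA

### 3.1 A lower bound for arbitrary MT-functions

Define

$$\mathcal E_M(p)=\begin{cases}\frac14\,p^4,&M=1,\\[2pt] \frac29\,p^3\log p,&M=2,\\[2pt] \frac{4}{9(M-2)}\,p^3,&3\le M\le6,\\[2pt] \frac{M-2}{2M(M-3)}\,p^3,&M\ge6.\end{cases}$$

**Theorem 1.** Assume (1) and let $p\to\infty$. Suppose that either

(a) $M$ is fixed and the joint diagonalizer is arbitrary, or

(b) $M=o(p/\log^2p)$ and the joint diagonalizer is pairwise.

Then, uniformly over these diagonalizers and all admissible MT-functions,

$$R\ge(1-o(1))\,\mathcal E_M(p)/v .$$

[A proof is given in Appendix D]

The density assumption cannot simply be dropped. Take identically distributed symmetric sources with an atom at zero. Let $u_1=2^l$ when $S_l$ is the only non-zero source, and $u_1=0$ otherwise. Then $\xi_{jk,1}=0$, and formula (3) below gives $R\le4p^2$ with $M=1$.

### 3.2 Attainability

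The *least-squares diagonalizer* whitens, and then minimizes the sum of squared off-diagonal entries over orthogonal matrices. It is pairwise.

**Theorem 2.** Let the sources have a fixed common law satisfying (1), with $v=\mathrm{Var}(S_1^2)$, and let $M=o(p/\log^2p)$. There are bounded, positive, admissible MT-functions, depending on $A$, for which the least-squares diagonalizer has

$$R\le(1+o(1))\,\mathcal E_M(p)/v.$$

[A proof is given in Appendix E]

Hence every constant in Theorem 1 is exact.

## 4. Gaussian-MTICA and exponential-MTICA

### 4.1 Near-optimality for skewed sources

**Theorem 3.** Let the sources have a fixed common law satisfying (1), with $\kappa=\mathrm ES_1^3\ne0$. Run Gaussian-MTICA with the least-squares diagonalizer and test-points $t_m=\tau\theta_m$. Put $R_\infty=\lim_{\tau\to\infty}R$.

(1) If $M=o(p/\log^2p)$, there are $\theta_m$, depending on $U$, with $R_\infty\le(1+o(1))\mathcal E_M(p)/\kappa^2$.

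(2) If the $\theta_m$ are independent standard normal vectors, then, uniformly in $M\ge3$,

$$\mathrm E_\theta R_\infty=\frac{p^3}{2(M-2)\kappa^2}+O(p^2).$$

[A proof is given in Appendix E]

### 4.2 The number of test-points

For these two families the logarithm in the range of $M$ can be removed. Call a density $\rho=e^{-V}$ *regular* if $V$ is smooth, all its derivatives grow at most polynomially, and $\liminf_{|s|\to\infty}V'(s)\,\mathrm{sign}(s)>0$. The logistic density is an example.

**Theorem 4.** Let the sources have a common regular density $\rho$. Consider exponential-MTICA, or Gaussian-MTICA with $\tau\ge1$, using a pairwise diagonalizer. Suppose that the test-points, however many, span a space of dimension $d_0$, where $1\le d_0\le p/48$. Then

$$R\ge c\,p^3/d_0,\qquad\text{and}\qquad R\ge c\,p^4/d_0^2\quad\text{if }\rho\text{ is symmetric},$$

where $c>0$ depends only on $\rho$. [A proof is given in Appendix F]

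Thus, for regular skewed sources, order $p$ test-points are necessary and sufficient for Gaussian-MTICA, with a pairwise diagonalizer and a suitable width $\tau\ge1$, to reach $R=O(p^2)$.

## 5. Comparisons between the bounds

The table concerns identically distributed sources, pairwise diagonalizers and $3\le M=o(p/\log^2p)$. The last row follows from Miettinen et al. (2015).

| Method | Additional assumption | Error |
|---|---|---|
| Best MT-functions | none | $\sim\mathcal E_M(p)/v$ |
| Gaussian-MTICA, wide random windows | skewed | $\sim p^3/(2(M-2)\kappa^2)$ on average |
| Gaussian ($\tau\ge1$) or exponential MTICA | regular, symmetric | $\ge cp^4/M^2$ |
| JADE, symmetric FastICA | non-zero kurtosis | $O(p^2)$ |

The ratio of the second row to the first is asymptotically at most $\frac98v/\kappa^2$, and it tends to $v/\kappa^2$ as $M\to\infty$. For exponentially distributed sources $v=8$ and $\kappa=2$. For these sources no other class of MT-functions improves asymptotically on wide Gaussian windows by more than a factor $9/4$, even with knowledge of $A$.

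## 6. Conclusion

Under (1), the best accuracy of MTICA is determined by $M$ and $\mathrm{Var}(S^2)$, and its loss of order $p/M$ cannot be removed by redesigning the MT-functions. The results concern asymptotic variances and are not finite-sample guarantees. We have not treated non-pairwise diagonalizers with growing $M$, or arbitrary MT-functions with $M$ between $p/\log^2p$ and $p$.

## Appendix A. Proof of Proposition 1

Put $\hat C_m=B\hat\Sigma_mB^T$. By the delta method, the vector of $(l,l')$ entries of these matrices has influence function $\xi_{ll'}$ for $l\neq l'$. Write the differential of $[\hat BA]_{jk}$ as $-\sum_{l\le l'}\alpha^{jk}_{ll'}\cdot dC_{ll'}$.

Exactness with $A'=A$ gives $\alpha^{jk}_{ll}=0$. Exactness with $A'=A(I+\epsilon e_le_{l'}^T)$, $l\ne l'$, gives

$$\alpha^{jk}_{ll'}\cdot\lambda_{l'}=\mathbf 1\{(l,l')=(j,k)\}.$$

This implies (2). It also shows that any two of the $\lambda_l$ are linearly independent, so for $d=2$ the coefficients of the other pairs vanish. Under equivariance, changing the sign of a source in exactly one of $\{j,k\}$ and $\{l,l'\}$ gives $\alpha^{jk}_{ll'}=-\alpha^{jk}_{ll'}$.

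With empirical whitening, the Gaussian weight is proportional to $\exp(\hat\theta^Ts-s^T\hat C_0^{-1}s/2\tau^2)$. Its parameters are root-$N$ consistent, and we may expand in them because all derivatives have Gaussian decay. Changes of the linear and diagonal terms preserve product form, so they leave the off-diagonal entries zero. The cross terms add $\tau^{-2}\lambda_{l,m}\lambda_{l',m}\xi_{ll',0}$ to $\xi_{ll',m}$. Only the zeroth coordinates of the $\alpha$'s change, and (2) persists because $\lambda_{l,0}=1$. ∎

If the $\lambda_j$ are distinct, the least-squares diagonalizer is smooth by the implicit function theorem. Its transformed matrices $C_m$ satisfy $C_0=I$ and $\sum_m[C_m]_{jk}([C_m]_{kk}-[C_m]_{jj})=0$. Linearizing these equations gives, for non-random MT-functions,

$$f_{jk}=\frac{1}{|\lambda_k-\lambda_j|^2}\sum_{m=1}^M(\lambda_{k,m}-\lambda_{j,m})(\xi_{jk,m}-\lambda_{j,m}S_jS_k). \tag{3}$$

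## Appendix B. Two matrix lemmas

The first lemma is a matrix version of the leverage-reducing reweighting of Cohen et al. (2015).

**Lemma 1.** Let $T_1,\dots,T_n$ be linearly independent matrices of equal size with $d$ rows, and let $\eta>0$. There is a matrix $0\preceq\Omega\preceq I_n$ with $\mathrm{rank}(I-\Omega)\le d/\eta$ such that $T_i'=\sum_{i'}[\Omega^{1/2}]_{ii'}T_{i'}$ and $\Gamma=\sum_iT'_iT_i'^T$ satisfy

$$\big(\mathrm{tr}\,T_i'^T\Gamma^+T'_{i'}\big)_{i,i'}\preceq\eta I,$$

where $\Gamma^+$ is the pseudo-inverse. If $T_iT_{i'}^T=0$ for $i\ne i'$, then $\Omega$ can be taken diagonal.

*Proof.* Put $\Gamma(\Omega)=\sum\Omega_{ii'}T_iT_{i'}^T$. For $\delta>0$, let $G_\delta(\Omega)$ have entries $\mathrm{tr}\,T_i^T(\delta I+\Gamma(\Omega))^{-1}T_{i'}$. This matrix is positive definite and decreases in both $\Omega$ and $\delta$.

Maximize $\mathrm{tr}\,\Omega$ over the compact set where $0\preceq\Omega\preceq I$ and $\Omega\preceq\eta G_\delta(\Omega)^{-1}$. If the ranges of $I-\Omega$ and $\eta G_\delta^{-1}-\Omega$ shared a vector $h\ne0$, then $\Omega+\epsilon hh^T$ would be feasible for small $\epsilon>0$. Hence $\mathrm{rank}(I-\Omega)$ is at most the multiplicity of the eigenvalue $\eta$ of $G_\delta^{1/2}\Omega G_\delta^{1/2}$. That matrix has trace $\mathrm{tr}\,\Gamma(\delta I+\Gamma)^{-1}\le d$, which gives the rank bound.

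A limit point $\Omega$ as $\delta\to0$ keeps the rank bound and satisfies $\Omega^{1/2}G_{\delta'}(\Omega)\Omega^{1/2}\preceq\eta I$ for every $\delta'>0$. Let $\delta'\to0$.

In the last case $G_\delta$ is diagonal. The same argument then runs over diagonal $\Omega$, with $h$ a coordinate vector. ∎

We use two settings for a random vector $\zeta$, matrices $T_i$ with $d$ rows, and a sequence $\eta=\eta_p$.

- **(P)** $\zeta$ consists of blocks $\zeta_i=(S_jS_k,S_j,S_k,1)$ for disjoint pairs $\{j,k\}$, and $T_i$ is supported on the columns of block $i$. Also $d\le p$ and $\eta\log^2p\to0$.
- **(G)** $\zeta$ lists all monomials $1$, $S_l$ and $S_lS_{l'}$ with $l<l'$. Also $d$ is bounded and $p\eta\to0$.

**Lemma 2.** In either setting, suppose that $\sum_iT_iT_i^T=I$ and $(\mathrm{tr}\,T_i^TT_{i'})_{i,i'}\preceq\eta I$. Let $\chi$ be the least eigenvalue of $\sum_iT_i\zeta\zeta^TT_i^T$. Then $\|(\chi^{-1}-1)_+\|_2\to0$, uniformly in the $T_i$.

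The proof uses three published facts.

- **(F1)** (Tropp, 2012.) Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$. If its mean is $\succeq aI$, its least eigenvalue is below $(1-\epsilon)a$ with probability at most $de^{-\epsilon^2a/2b}$. If its mean is $aI$, its largest eigenvalue exceeds $(1+\epsilon)a$ with probability at most $de^{-\epsilon^2a/3b}$. Here $0<\epsilon<1$.
- **(F2)** (Hypercontractivity; Mossel et al., 2010.) Under (1), multilinear polynomials $P(S)$ of degree at most two satisfy $\|P\|_4\le C\|P\|_2$. Minkowski's inequality extends this to vector-valued polynomials.
- **(F3)** (Rudelson and Vershynin, 2015.) If $Y$ has independent coordinates with densities at most $K$, and $L\neq0$ has $\|L\|_F^2\ge k\|L\|^2$ for an integer $k$, then $\mathrm P(|LY|\le t\|L\|_F)\le(Ct)^{k/2}$.

### B.1 Proof in setting (P)

Regard $T_i$ as a $d\times4$ matrix. Each $\zeta_i$ has second moment matrix $I$ and a bounded fourth moment. Truncating at a level depending on $\epsilon$ and applying (F1) gives

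$$\mathrm P(\chi<1-\epsilon)\le pe^{-c_\epsilon/\eta}. \tag{4}$$

It remains to control very small $\chi$.

*A small-ball bound.* For a unit $y\in\mathbb R^2$ and $h\le1/4$, the density bound and Chebyshev's inequality give

$$\mathrm P(|y_1S_l+y_2|\le h)\le C\min(h/|y_1|,y_1^2)\le Ch^{2/3}.$$

Put $e(s)=(s,1)/\sqrt{1+s^2}$. Splitting at $1+S_l^2=t^{-1/2}$ gives $\mathrm P(|y\cdot e(S_l)|\le t)\le Ct^{1/2}$. Now $\bar\zeta_i=\zeta_i/|\zeta_i|$ equals $e(S_j)\otimes e(S_k)$. Applying the last bound to the two factors in turn, at level $\sqrt t$, gives

$$\mathrm P(|y\cdot\bar\zeta_i|\le t|y|)\le Ct^{1/4},\qquad 0\neq y\in\mathbb R^4. \tag{5}$$

*Choice of a scale.* We use a multiscale form of the familiar division into sparse and spread vectors. Let $\ell=\lceil\log_2p\rceil$, $t\le t_0=p^{-40(\ell+1)}$ and $\varrho=t^{1/(\ell+1)}\le p^{-40}$.

Suppose $\chi\le t^2$. Since $|\zeta_i|\ge1$, some unit $y$ has $|y^TT_i\bar\zeta_i|\le t$ for all $i$. Define increasing sets $J_r=\{i:|T_i^Ty|>\varrho^r\}$. The numbers $|T_i^Ty|^2$ sum to one and are at most $\eta$, so $|J_1|\ge1/(2\eta)$. There are fewer than $2^\ell$ blocks, so some $r\le\ell$ has $|J_{r+1}|\le2m$, where $m=|J_r|$.

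Let $F$ be the span of the eigenvectors of $\sum_{i\in J_{r+1}}T_iT_i^T$ with eigenvalue at least $1/2$. Then $\dim F\le4m\eta$, and

$$\mathrm{dist}(y,F)^2\le2\sum_{i\notin J_{r+1}}|T_i^Ty|^2\le2p\varrho^{2r+2}.$$

The unit ball of $F$ has a $\varrho^{r+1}$-net of size at most $\varrho^{-4m\eta(\ell+2)}$, depending only on $r$ and $J_{r+1}$. Some net point $y'$ is within $2\sqrt p\,\varrho^{r+1}$ of $y$. For every $i\in J_r$ it satisfies

$$|T_i^Ty'|\ge\varrho^r/2,\qquad |y'^TT_i\bar\zeta_i|\le3\sqrt p\,\varrho^{r+1}.$$

*Union bound.* For fixed $y'$, this event has probability at most $(Cp\varrho^{1/4})^m$, by (5) and independence. There are at most $p^{3m}$ choices of $(r,J_r,J_{r+1})$. Since $\eta\ell\to0$, for large $p$ we get

$$\mathrm P(\chi\le t^2)\le\sum_{m\ge1/(2\eta)}\big(Cp^4\varrho^{1/4-4\eta(\ell+2)}\big)^m\le2\varrho^{1/(16\eta)}\le2t^6 .$$

Together with (4), this gives

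$$\mathrm E[\chi^{-2};\chi<1-\epsilon]\le Ct_0^2+t_0^{-4}pe^{-c_\epsilon/\eta}.$$

The right side tends to zero because $\log(1/t_0)=O(\log^2p)$. As $\epsilon$ is arbitrary, the claim follows. ∎

### B.2 Proof in setting (G)

For a unit $y$, let $D=D_y$ have rows $y^TT_i$. Then $\|D\|_F=1$, $\|D\|^2\le\eta$ and $\chi=\min_y|D_y\zeta|^2$.

*Step 1: concentration.* Write $\zeta=\zeta^{(l)}+S_l\partial_l\zeta$, where neither vector on the right involves $S_l$. The Efron–Stein inequality gives

$$\mathrm{Var}|D\zeta|^2\le C\sum_l\Big(\mathrm E\langle D\zeta^{(l)},D\partial_l\zeta\rangle^2+\mathrm E|D\partial_l\zeta|^4\Big).$$

By Jensen's inequality we may replace $\zeta^{(l)}$ by $\zeta$. The Jacobian of $\zeta$ has squared norm at most $1+2|S|^2$. So the first terms sum to at most $\eta\,\mathrm E[(1+2|S|^2)|D\zeta|^2]\le Cp\eta$, by (F2).

The numbers $\mathrm E|D\partial_l\zeta|^2$ are at most $p\eta$ and sum to at most two. By (F2), the second terms also sum to at most $Cp\eta$. Since $d$ is bounded, polarization gives $\chi\to1$ in probability.

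*Step 2: nets.* Call a family of variables $W\ge0$ *spread* if, for every $k$, the bound $\mathrm P(W\le t)\le C_kt^k$ holds uniformly for all $t>0$ once $p$ is large. By Step 1 and uniform integrability, it suffices to show that $\sqrt\chi$ is spread.

Let $F$ be a random linear map on $\mathbb R^k$, with $k$ fixed and $\mathrm E\|F\|_F^2$ bounded. If $|Fy|$ is spread uniformly over unit $y$, then so is $\sigma_{\min}(F)=\min_{|y|=1}|Fy|$. Indeed, for any $r>0$ and $t\le1$, a $t^{r+1}$-net gives

$$\mathrm P(\sigma_{\min}(F)\le t)\le\mathrm P(\|F\|>t^{-r})+(3t^{-r-1})^k\sup_y\mathrm P(|Fy|\le2t).$$

Applying this to $y\mapsto D_y\zeta$, we need only show that $|D\zeta|$ is spread.

*Step 3: decoupling.* The columns of $D$ for monomials of degree at most one carry squared Frobenius mass at most $(p+1)\eta$. Hence some partition $I_1\cup I_2$ of the sources has mass at least $1/3$ on the crossing pairs. Define

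$$\beta(y,y')=\sum_{l\in I_1,\,l'\in I_2}y_ly'_{l'}De_{ll'},\qquad\text{so that}\qquad|\beta(y,y')|\le\sqrt\eta\,|y||y'|.$$

Let $Y$ and $Y'$ be the differences of two independent copies of $S_{I_1}$ and of $S_{I_2}$, respectively. The alternating sum of $D\zeta$ over the four combinations of copies is $\beta(Y,Y')$. Two applications of Cauchy–Schwarz, as in Costello et al. (2006), give

$$\mathrm P(|D\zeta|\le t)^4\le\mathrm P(|\beta(Y,Y')|\le4t).$$

Fix $k$, and let $\Delta$ be the Frobenius distance from $\beta(\cdot,Y')$ to the matrices of rank less than $k$. Capping the singular values of $\beta(\cdot,Y')$ at $\Delta/\sqrt k$ leaves Frobenius norm at least $\Delta$. Applying (F3) conditionally on $Y'$ therefore gives

$$\mathrm P(|\beta(Y,Y')|\le t)\le(C\sqrt t)^{k/2}+\mathrm P(\Delta\le\sqrt t).$$

It remains to show that $\Delta$ is spread for each fixed $k$.

*Step 4: compression.* We use a device of Herry et al. (2024). Let $G$ be an independent $|I_1|\times k$ standard Gaussian matrix, and put $F_Gy=\beta(Gy,Y')$.

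A best approximation of rank less than $k$, multiplied by $G$, has a non-trivial kernel. The remainder multiplied by $G$ has mean squared Frobenius norm $k\Delta^2$. So, given $Y'$, we have $\sigma_{\min}(F_G)\le2\sqrt k\,\Delta$ with probability at least $3/4$.

The quadratic form $y\mapsto\|\beta(y,\cdot)\|_F^2$ has trace in $[1/3,1]$ and norm at most $p\eta$. By Chebyshev's and Markov's inequalities, for large $p$ the following holds with probability at least $3/4$, simultaneously for all unit $y\in\mathbb R^k$:

$$\tfrac14\le\|\beta(Gy,\cdot)\|_F^2\le2,\qquad\|\beta(Gy,\cdot)\|^2\le\eta\|G\|_F^2\le8kp\eta .$$

Call such $G$ good. By (F3) and Step 2, $\sigma_{\min}(F_G)$ is spread uniformly over good $G$. Finally,

$$\tfrac12\mathrm P(\Delta\le t)\le\mathrm P\big(G\text{ good},\ \sigma_{\min}(F_G)\le2\sqrt k\,t\big),$$

so $\Delta$ is spread. ∎

## Appendix C. The energy problem

The *energy* of points $x_j\in\mathbb R^M$ is $\sum_{j\ne k}|x_j-x_k|^{-2}$.

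**Lemma 3.** Let $M=o(p/\log^2p)$.

(1) If $n=(1-o(1))p$ points satisfy $\sum|x_j|^2\le M$, their energy is at least $(1-o(1))\mathcal E_M(p)$. For fixed $M\ge2$ this remains true after deleting any $O(p\log p)$ terms.

(2) There are $p$ points with $\sum x_jx_j^T\preceq(1+o(1))I$, $\max|x_j|\to0$, and energy at most $(1+o(1))\mathcal E_M(p)$.

*Proof.* Passing to subsequences, assume that $M$ is fixed or tends to infinity.

For $M\ge6$, let $\nu_M$ be uniform on the sphere of radius $\sqrt M$ in $\mathbb R^M$. For $M<6$, let $\nu_M$ be the marginal of $\nu_6$, with density proportional to $(6-|y|^2)^{(4-M)/2}$ on $|y|^2<6$. Each $\nu_M$ has covariance $I$.

*The case $M=1$.* We use classical identities associated with Stieltjes and Calogero. The numbers $b_j=\sum_{k\ne j}(x_j-x_k)^{-1}$ satisfy $\sum x_jb_j=n(n-1)/2$. Also $\sum b_j^2$ equals the energy, since the terms from each triple cancel. Cauchy–Schwarz gives (1).

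The zeros of the Hermite polynomial $H_p$ satisfy $b_j=x_j$ and $|x_j|\le\sqrt{2p+1}$. They give equality, and rescaling them proves (2).

*The case $M=2$.* Put $y_j=\sqrt n\,x_j$. Let $\rho_t$ be their empirical law convolved with $\mathcal N(0,I/4t)$; its second moment $s$ is at most $2+1/(2t)$. Cauchy–Schwarz against the Epanechnikov function $(1-|y|^2/3s)_+$ gives $\int\rho_t^2\ge4/(9\pi s)$. Hence

$$\sum_{j,k}e^{-t|y_j-y_k|^2}=\frac{\pi n^2}{t}\int\rho_t^2\ge\frac{2n^2}{9(t+1/4)}.$$

Subtract the $O(p\log p)$ diagonal and deleted terms, and integrate over $0\le t\le p/\log p$. This proves (1).

For (2), draw $\lceil(1+\epsilon)p\rceil$ points from $\nu_2$, and discard those within $(p\log p)^{-1/2}$ of another. The expected number discarded is $O(p/\log p)$. The difference of two points has bounded support and density at most $\int\nu_2^2=2/(9\pi)$. So the remaining expected energy is at most $(1+\epsilon)^2(\frac29+o(1))p^2\log p$. Keep $p$ points and divide by $\sqrt p$. Markov's inequality and the law of large numbers give (2) up to factors $1+O(\epsilon)$. Let $\epsilon\to0$ slowly.

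*The case $M\ge3$.* Put $\mathcal I(\nu)=\iint|y-y'|^{-2}d\nu\,d\nu$. For $M\ge6$, the squared distance under $\nu_M$ is $4M$ times a $\mathrm{Beta}(\frac{M-1}2,\frac{M-1}2)$ variable. Projection from dimension six to $M<6$ multiplies it by an independent $\mathrm{Beta}(\frac M2,\frac{6-M}2)$ variable. Hence $p^3\mathcal I(\nu_M)=\mathcal E_M(p)$. Independent points from $\nu_M$, divided by $\sqrt p$, give (2) by (F1) and Markov's inequality.

Frank and Matzke (2023, Theorems 1 and 2, with $\alpha=2$, $\beta=-2$) show that a dilate of $\nu_M$ minimizes $\iint(|y-y'|^2+|y-y'|^{-2})d\nu\,d\nu$ over probability measures. For $M\le6$ they attribute this to earlier work, including that of Caffarelli and Vázquez and of Carrillo and Shu. Optimizing over dilations shows that $\mathcal I(\nu)\ge\mathcal I(\nu_M)$ whenever $\int|y|^2d\nu\le M$.

For fixed $M$, take a weak limit of the empirical laws of $\sqrt n\,x_j$. Truncate the kernel at height $L$, so that the diagonal and deleted terms are negligible, and then let $L\to\infty$. This proves (1).

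If $M\to\infty$, use $\sum_{j\ne k}|x_j-x_k|^2\le2nM$. Cauchy–Schwarz bounds the energy below by $n(n-1)^2/(2M)\sim\mathcal E_M(p)$. ∎

## Appendix D. Proof of Theorem 1

For $a\in\mathbb R^d$ put $w=a\cdot\varphi$, and define

$$q(a)=\frac1v\sum_l\big(\mathrm E[w(S_l^2-1)]\big)^2+\sum_{l<l'}\big(\mathrm E[wS_lS_{l'}]\big)^2 .$$

**Step 1: $q$ bounds the diagonal signal.** Let $Q_{ll'}=\sum_ma_m\mu_{l,m}\mu_{l',m}$. Then

$$a\cdot(\lambda_l-\mathbf 1)=\mathrm E[w(S_l^2-1)]-Q_{ll},$$

and admissibility gives $Q_{ll'}=\mathrm E[wS_lS_{l'}]$ for $l\ne l'$.

Apply the diagonal case of Lemma 1, with $\eta_0=1/\log p$, to the non-zero matrices $\mu_le_l^T$. This gives weights $\omega_l\in[0,1]$; set $\omega_l=1$ if $\mu_l=0$. The set $J=\{l:\omega_l=1\}$ does not depend on $a$ and omits at most $d\log p=o(p)$ indices.

Let $\Pi$ project onto the column space of the matrix with rows $\sqrt{\omega_l}\,\mu_l^T$. By Lemma 1, $\Pi_{ll}\le\eta_0$. The columns of $\tilde Q=(\sqrt{\omega_l\omega_{l'}}\,Q_{ll'})$ lie in the range of $\Pi$, so $\tilde Q_{ll}^2\le\eta_0|\tilde Qe_l|^2$. Summing gives

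$$(1-\eta_0)\sum_{l\in J}Q_{ll}^2\le\eta_0\sum_{l\ne l'}Q_{ll'}^2\le2\eta_0\,q(a).$$

Consequently $\sum_{l\in J}(a\cdot(\lambda_l-\mathbf 1))^2\le(1+o(1))\,v\,q(a)$.

The matrix with rows $(\lambda_l-\mathbf 1)^T$, $l\in J$, has rank at most $M$, because its zeroth column vanishes. Let $x_l\in\mathbb R^M$ be the rows of an orthonormal basis of its column space, padded with zeros. Then $\sum|x_l|^2\le M$. For each $a$ there is $b$ with $a\cdot(\lambda_l-\mathbf 1)=b\cdot x_l$ on $J$ and $|b|^2\le(1+o(1))vq(a)$. Thus

$$q(a)\ge(1-o(1))\frac{(a\cdot(\lambda_k-\lambda_j))^2}{v\,|x_k-x_j|^2},\qquad j\ne k\in J. \tag{6}$$

The points $x_l$ are distinct by (2).

**Step 2: the noise bounds $q$.** In setting (P) or (G), take $n>d/\eta$ linearly independent matrices $T_i$. Lemma 1 gives combinations $T_i'$, not all zero. In setting (P) they are multiples of the $T_i$. We claim that

$$\sum_i\mathrm E(\varphi^TT_i'\zeta)^2\ge(1-o(1))\sum_i\ \sum_{a\text{ a column of }T_i'}q(a). \tag{7}$$

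Apply Lemma 2 to $\Gamma^{-1/2}T_i'$ on the range of $\Gamma$. Pointwise,

$$\sum_i(\varphi^TT_i'\zeta)^2\ge\chi\,\varphi^T\Gamma\varphi=\chi\sum_i\sum_{a\text{ a column of }T_i'}(a\cdot\varphi)^2 .$$

For each $a$ we can write $\sqrt{q(a)}=\mathrm E[wg]$, where $g$ is a combination of the functions $(S_l^2-1)/\sqrt v$ and $S_lS_{l'}$ with a unit coefficient vector. These functions are orthogonal, so $\|g\|_2\le1$. Also $\|g\|_4\le C$ by (1) and (F2). Cauchy–Schwarz gives

$$q(a)\le\mathrm E[\chi w^2]\,\mathrm E[g^2/\chi]\le\mathrm E[\chi w^2]\big(1+C\|(\chi^{-1}-1)_+\|_2\big).$$

This proves (7), uniformly in $\varphi$.

**Step 3: proof of (b).** Fix $0<\epsilon<1$ and put $\eta=\sqrt{d/p}/\log p$. Then $\eta\log^2p\to0$ and $d/\eta=o(p)$. Call $\{j,k\}$ *bad* if some $a$ has

$$\mathrm E(a\cdot\xi_{jk})^2<(1-\epsilon)q(a).$$

Suppose there are more than $d/\eta$ disjoint bad pairs, with witnesses $a_i$. Expanding the centering writes $a_i\cdot\xi_{jk}$ as $\varphi^TT_i\zeta$ in setting (P). The column of $T_i$ for $S_jS_k$ is $a_i\ne0$. For large $p$, (7) contradicts badness.

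Remove from $J$ the endpoints of a maximal family of disjoint bad pairs. There remain $(1-o(1))p$ indices with no bad pair among them. For these, (2) and (6) give

$$\mathrm Ef_{jk}^2\ge\frac{1-\epsilon-o(1)}{v\,|x_j-x_k|^2}.$$

Apply Lemma 3 and let $\epsilon\to0$.

**Step 4: proof of (a).** The case $M=1$ follows from (b) and Proposition 1. Let $M\ge2$ and $\eta=1/(p\log p)$. On arrays $\alpha=(\alpha_{ll'})_{l<l'}$, consider the quadratic form

$$\mathrm E\Big(\sum_{l<l'}\alpha_{ll'}\cdot\xi_{ll'}\Big)^2-(1-\epsilon)\sum_{l<l'}q(\alpha_{ll'}).$$

The sum inside the expectation equals $\varphi^TT(\alpha)\zeta$ in setting (G). The map $T$ is linear, and it is injective because the column for $S_lS_{l'}$ is $\alpha_{ll'}$.

If the form were negative definite on a space of dimension greater than $d/\eta$, applying (7) to a basis would give a contradiction. So it is non-negative on a subspace of codimension at most $dp\log p$.

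Substitute $\alpha=\sum e_{jk}\alpha^{jk}$, summing over $j<k$ in $J$. By (2) and (6),

$$\mathrm E\Big(\sum e_{jk}f_{jk}\Big)^2\ge\frac{1-\epsilon-o(1)}{v}\sum\frac{e_{jk}^2}{|x_j-x_k|^2}$$

for all $e$ in a subspace of codimension at most $dp\log p$. By the Courant–Fischer theorem, the trace of the left form is at least that of the right form with its $\lceil dp\log p\rceil$ largest diagonal entries deleted. The same holds for $j>k$. Add the two bounds, apply Lemma 3, and let $\epsilon\to0$. ∎

## Appendix E. Proofs of Theorems 2 and 3

Fix $p$ and distinct points $x_l\in\mathbb R^M$. Let $g$ be bounded or linear, with $\mathrm Eg(S_1)=0$ and $\gamma=\mathrm E[S_1^2g(S_1)]\ne0$. Suppose that admissible weights satisfy

$$\varphi_m=1+\delta\sum_lx_{l,m}\,g(S_l)+o(\delta)\qquad(\delta\to0) \tag{8}$$

in the norm $\|(1+|S|^2)\,\cdot\,\|_2$. With $\gamma'=\mathrm E[S_1g(S_1)]$, we have $\lambda_{l,m}=1+\delta\gamma x_{l,m}+o(\delta)$ and $\mu_{l,m}=\delta\gamma'x_{l,m}+o(\delta)$.

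For a pair $j\ne k$ put $c_l=x_l\cdot(x_k-x_j)/(\gamma|x_k-x_j|^2)$. By (3), $f_{jk}$ converges in $L^2$ to

$$S_jS_k\sum_lc_l\,g(S_l)-\gamma'(c_jS_k+c_kS_j)-\gamma c_jS_jS_k .$$

The terms with $l\ne j,k$ are orthogonal to each other and to the rest. Hence

$$\lim_{\delta\to0}\mathrm Ef_{jk}^2=\mathrm Eg(S_1)^2\sum_{l\ne j,k}c_l^2+O_g(c_j^2+c_k^2). \tag{9}$$

For the points of Lemma 3(2), this gives

$$\lim_{\delta\to0}R\le\Big(\frac{\mathrm Eg(S_1)^2}{\gamma^2}+o(1)\Big)\mathcal E_M(p). \tag{10}$$

*Theorem 2.* Take $u_m(X)=\prod_l(1+\delta x_{l,m}g(S_l))$, where $g$ is a centered truncation of $s^2$. For small $\delta$ these functions are bounded, positive and admissible, and they satisfy (8). As the truncation is removed, $\mathrm Eg^2/\gamma^2\to1/v$. Remove it slowly as $p\to\infty$, and choose $\delta$ small for each $p$. ∎

*Theorem 3.* Put $\delta=1/\tau$ and $x_{l,m}=[U^T\theta_m]_l$. The Gaussian weight is proportional to $\exp(\delta\sum_lx_{l,m}S_l-\delta^2|S|^2/2)$, a smooth Lipschitz function of $\delta S$. Dominated convergence gives (8) with $g(s)=s$ and $\gamma=\kappa$. The whitening correction of Appendix A contributes $O(\delta)$ to $f_{jk}$, so (9) still holds. Part (1) is (10).

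In part (2) the $x_l$ are independent standard normal vectors, and $\mathrm E|x_k-x_j|^{-2}=1/(2(M-2))$. Therefore $\mathrm Ec_l^2=1/(2(M-2)\kappa^2)$ for $l\ne j,k$. Also $c_k-c_j=1/\kappa$. Since $x_k+x_j$ is independent of $x_k-x_j$, we have $\mathrm E(c_k+c_j)^2=1/((M-2)\kappa^2)$. Sum (9) over all pairs. ∎

## Appendix F. Proof of Theorem 4

Each weight with $m\ge1$ is proportional to $\exp(\theta_m^Ts-\beta|s|^2/2)$, with a common $\beta\in[0,1]$. The vectors $\theta_m$ span a space of dimension $d_0$. Put $n=3$ for the symmetric claim and $n=2$ for the general claim.

**Step 1: short linear relations.** Consider the rows of the matrix with columns $\theta_m$. Choose disjoint random sets $I_0,\dots,I_3$ of $\lfloor p/4\rfloor$ rows each. For $j\in I_0$, let $\ell$ be the leverage of row $j$ within $I_i\cup\{j\}$, that is, the $j$th diagonal entry of the projection onto the column space of that submatrix.

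By exchangeability, $\ell$ has mean at most $4d_0/p$. So for some choice of the sets, half of the $j\in I_0$ have all three leverages at most $24d_0/p\le1/2$. Call these indices good.

For good $j$, project $e_j$ onto the orthogonal complement of each column space and rescale. This gives vectors $c_i$ supported on $I_i$, $i=1,2,3$, with

$$(e_j-c_i)\perp\theta_m\ \text{ for all }m,\qquad|c_i|^2=\frac{\ell}{1-\ell}\le\frac{48d_0}{p}.$$

**Step 2: the constraint as a correlation.** Let $\tilde\rho\propto\rho\,e^{-\beta s^2/2}$ be a probability density with mean $\tilde\mu$ and variance $\tilde\sigma^2$. Put $\psi=\tilde\rho'/\tilde\rho$ and $b(s)=s-\tilde\mu+\tilde\sigma^2\psi(s)$. Note that $\mathrm E\psi(S_l)=0$ under $\rho$.

The moments of $b\tilde\rho$ of order less than $n$ vanish. Thus $b\tilde\rho=h^{(n)}$, where each primitive can be taken from either tail. By regularity, $\tilde\rho(s\pm t)\le e^{-ct}\tilde\rho(s)$ for $t\ge0$ and large $\pm s$. Hence $h$ and its derivatives are bounded by polynomials times $\tilde\rho$, uniformly in $\beta$.

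Fix good $j\ne k$, and write $f_{jk}=a_0S_jS_k+f^+$, where $f^+=\sum_{m\ge1}a_m\xi_{jk,m}$. Under the $m$th transformed measure, integration by parts gives $\mathrm{Cov}(S_l,\psi(S_l))=-1$. Therefore $\mathrm{Cov}(S_l,b(S_l))=\lambda_{l,m}-\tilde\sigma^2$, and (2) becomes

$$1=\mathrm E[f^+b(S_j)\psi(S_k)]-\mathrm E[f^+\psi(S_j)b(S_k)]. \tag{11}$$

**Step 3: moving derivatives.** Define $G$ by $G\prod_l\tilde\rho(s_l)=f^+\prod_l\rho(s_l)$, and put $\Phi=h(s_j)\tilde\rho'(s_k)\prod_{l\ne j,k}\tilde\rho(s_l)$. The first term of (11) is $\int G\,\partial_j^n\Phi$.

Let $D_i$ be differentiation along $c_i$. The function $G$ is a combination of the functions $e^{\theta_m^Ts}(s_j-\mu_{j,m})(s_k-\mu_{k,m})$. It is therefore annihilated by every product $(\partial_j-D_i)(\partial_j-D_{i'})$. Modulo these products,

$$\partial_j^2\equiv\partial_j(D_1+D_2)-D_1D_2,$$

$$\partial_j^3\equiv\partial_j(D_1D_2+D_1D_3+D_2D_3)-2D_1D_2D_3 .$$

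Let $\mathcal D$ be the relevant right side. Integration by parts gives

$$\int G\,\partial_j^n\Phi=\int G\,\mathcal D\Phi=\mathrm E[f^+\Psi],\qquad \Psi=\mathcal D\Phi\Big/\prod_l\tilde\rho(s_l).$$

All integrands are bounded by polynomials times $\sum_m\varphi_m\prod_l\rho(s_l)$, which justifies this step.

Each term of $\Psi$ is a product of independent factors. These are a function of $S_j$ of bounded $L^2$ norm, the factor $\psi(S_k)$, and at least $n-1$ of the mean-zero sums $\sum_lc_{i,l}\psi(S_l)$. Hence $\mathrm E[S_jS_k\Psi]=0$ and $\|\Psi\|_2\le C(d_0/p)^{(n-1)/2}$.

The first term of (11) therefore equals $\mathrm E[f_{jk}\Psi]$. The second is treated in the same way, with $j$ and $k$ exchanged. Cauchy–Schwarz now gives $\mathrm Ef_{jk}^2\ge c(p/d_0)^{n-1}$. Summing over the at least $cp^2$ good pairs proves the theorem. ∎
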